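# The Worst Case of a Finite Cone Covering Algorithm for Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer's cone covering algorithm for concave minimization is finite because it never subdivides a cone twice, and the $N$ vertices of a polytope in $\mathbb R^n$ span at most $\binom Nn$ cones. We show that this count has the right order. For each fixed $n\ge3$, the exact algorithm can be forced to subdivide $\Omega(N^n)$ cones, whichever admissible subdivision points it chooses. For fixed $n\ge4$, if its second linear program is solved to optimality, its anti-cycling list alone can reach this size. On polytopes with at most $m$ facets, where $n\ge3$ and $m\ge n^4$, the worst-case number of cones is $m^{\Theta(n^2)}$.

**Key words:** Concave minimization, Cone covering algorithm, Worst-case complexity

## 1. Introduction

Let $f$ be concave on $\mathbb R^n$, and let $P=\{x: Ax\le b\}$ be a polytope with $N$ vertices and $m$ facets. The problem

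$$(CP)\qquad \min\{f(x)\mid x\in P\}$$

reduces to finitely many *core problems*: given $\gamma$, find a point of $P$ where $f<\gamma$, or certify that there is none (see Horst and Tuy [3]).

Tuy [11] treated the core problem by covering $P$ with cones spanned by vertices. His method can cycle (Zwart [13]), although it still finds an optimal solution (Meyer [8]). Later work has mostly concerned convergence and finiteness, both for cone partitions [4, 5, 6] and for cone covers [9, 10].

In [9], Meyer restricted the subdivision point to a face determined by a dual solution. The values of the cones then never increase, so only cones of the current value need to be remembered. He also observed that this monotonicity limits the reexploration of the polytope. His finiteness proof, however, gives only the bound $\binom Nn$ on the number of cones.

A much better bound might be expected. If $f\ge\gamma$ on $P$, triangulating the boundary of $P$ gives, for fixed $n$, a cover by $O(N^{\lfloor n/2\rfloor})$ cones that all pass the elimination test, by the upper bound theorem [7].

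We show that the algorithm can need the square of this number. The following results concern the exact algorithm, with zero tolerance.

- For fixed $n\ge3$, it can subdivide $\Theta(N^n)$ cones that all contain the same open subset of $P$ (Theorem 1).
- For fixed $n\ge4$, if the subdivision point is an optimal solution of the second linear program, the anti-cycling list can hold $\Theta(N^n)$ cones at once (Theorem 2).
- For $n\ge3$ and $m\ge n^4$, the worst-case number of cones is $m^{\Theta(n^2)}$, although there are at most $m^n$ vertices (Theorem 3).
- These examples have piecewise linear objectives. For fixed $n\ge4$, a strictly concave quadratic objective can force $\Omega(N^{n-1})$ cones (Theorem 4).

Theorems 1, 3 and 4 hold for every choice that [9] leaves open. We know of no earlier published lower bound for this algorithm. Bremner [2] proved a result of the same kind for incremental convex hull algorithms, valid for every insertion order. Our proofs use the supporting hyperplanes of Jaumard and Meyer [4] and the classical operations of stacking and truncation [12]. Theorem 3 also uses products of polygons, which are familiar from convex hull lower bounds [1].

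Section 2 recalls the operations of the algorithm. Section 3 develops the construction, Section 4 proves the lower bounds, and Section 5 discusses their scope.

## 2. Basic operations

### 2.1. ELIMINATION AND SUBDIVISION

The origin $O$ is a non-degenerate vertex of $P$. A *basis* is a set $B=\{x^1,\dots,x^n\}$ of linearly independent vertices, which we identify with the cone it spans. The first basis consists of the neighbours of $O$.

Let $\theta_jx^j$ be the last point of the ray through $x^j$ at which $f\ge\gamma$. The *value* of $B$ is

$$\rho(B)=\max\Big\{\sum_j\lambda_j/\theta_j \;\Big|\; \sum_j\lambda_jx^j\in P,\ \lambda\ge0\Big\}.$$

If $\rho(B)\le1$, the cone is eliminated. Otherwise an optimal dual solution $\mu$ defines the face $F=\{x\in P:\mu^tAx=\rho(B)\}$. The subdivision point is any vertex $w=\sum_j\lambda_jx^j$ of $F$ with $\sum_j\lambda_j/\theta_j>1$. It may be found by maximizing this sum over $F$, which is the program $LP2$. The algorithm stops if it meets a vertex where $f<\gamma$. The *sons* of $B$ are obtained by replacing one $x^j$ having $\lambda_j>0$ by $w$.

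The algorithm always subdivides a waiting cone of largest value. The list $\mathcal Done$ holds the subdivided cones of the current value, and a son found in this list is discarded.

A *run* is an execution with any admissible choices of $\mu$ and $w$. A cone is *generated* if it is the first cone or a son of a subdivided cone. By [9], runs are finite, the current value never increases, and no cone is subdivided twice. When $f\ge\gamma$ on $P$, it follows that every generated cone of value greater than 1 is subdivided. Moreover, all such cones of a given value are in $\mathcal Done$ together at some moment.

### 2.2. STANDARD INSTANCES

Call $P$ *standard* if it lies in $\mathbb R^n_+$ and has $O$ and the unit vectors $e^1,\dots,e^n$ among its vertices. The first cone is then $\mathbb R^n_+$. A *standard instance* consists of a standard polytope with facet inequalities $A_ix\le b_i$, a number $\theta>1$, the level $\gamma=0$, and the function

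$$f(x)=\min\Big\{\sum_jx_j,\ \ \min_j(1+x_j),\ \ \min_{i:\,b_i>0}(\theta b_i-A_ix)\Big\}.$$

Its unique minimizer on $P$ is $O$, with $f(O)=\gamma$, and all the factors $\theta_j$ equal $\theta$.

Let $h_B$ be the linear form equal to 1 on $B$. Then $\rho(B)=r(B)/\theta$, where by duality

$$r(B)=\max_{P\cap\operatorname{cone}B}h_B=\min\big\{\max_Pa \;\big|\; a\text{ linear},\ a\ge1\text{ on }B\big\}.\tag{1}$$

Let $D(B)$ be the set of minimizing forms $a$. It is compact, since $1\le a\le r(B)$ on $B$. For $a\in D(B)$, let $F_a$ be the face of $P$ on which $a=r(B)$. The algorithm chooses some $a\in D(B)$ and a vertex $w\in F_a$ with $h_B(w)>\theta$. Every possible subdivision point therefore belongs to

$$W(B)=\{w\in\operatorname{vert}P : h_B(w)>1,\ w\in F_a\text{ for some }a\in D(B)\}.$$

We shall use two facts.

**(F1)** If $\omega$ attains the first maximum in (1) and $a\in D(B)$, then $\omega\in F_a$, and $a=1$ at every element of $B$ on which $\omega$ has a positive coordinate. Indeed, $r(B)=h_B(\omega)\le a(\omega)\le r(B)$. In particular, $D(B)=\{h_B\}$ if $\omega$ is interior to the cone.

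**(F2)** If $h_B>1$ at some vertex, then $r(B)>1$. To see this, move slightly from the barycenter of $B$ toward that vertex.

## 3. Construction

We shall force the algorithm to reach one cone along $M$ different paths. A small perturbation will then make one generator of that cone record the path taken, so that the $M$ arrivals become $M$ different cones. Throughout, $n\ge3$ and $M\ge2$.

### 3.1. BUILDING ON A FACET

We maintain a standard polytope $P$, an ordered *current basis* $S$ whose convex hull is a facet of $P$, and a finite set of *recorded* bases $B$ with $r(B)>1$. The faces $F_a$, for $a\in D(B)$ and $B$ recorded, are the *recorded faces*. We require that no recorded face contain $S$. Initially $P=\operatorname{conv}\{O,e^1,\dots,e^n\}$, $S=(e^1,\dots,e^n)$, and nothing is recorded.

A point $y$ is *safe* if $a(y)<r(B)$ for all recorded $B$ and all $a\in D(B)$. The safe points form an open set, by compactness, and this set contains the barycenter of $S$.

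Suppose that we enlarge $P$ by finitely many safe points, keeping its old vertices. In (1), $\max_Pa$ is unchanged for $a\in D(B)$ and does not decrease for other forms. Hence $r(B)$, $D(B)$, the faces $F_a$ and $W(B)$ are unchanged for every recorded $B$.

Take a multiple of the barycenter of $S$, by a factor greater than 1, which is safe and strictly satisfies all facet inequalities except that of $\operatorname{conv}S$. Its convex hull with $S$ is called a *tent*. Interior points of the tent are safe and interior to $\operatorname{cone}S$. For a finite set $X$ of such points,

$$P^+=\operatorname{conv}(P\cup X)=P\cup\operatorname{conv}(S\cup X).\tag{2}$$

Every facet of $P$ other than $\operatorname{conv}S$ is a facet of $P^+$. Thus the old vertices remain vertices, and $P^+$ is standard.

### 3.2. STACKING

To *stack at position $j$*, add one interior point $v$ of a tent. It is the unique maximizer of $h_S$ on $P^+$. By (F1), $D(S)=\{h_S\}$, the corresponding face is $\{v\}$, and $W(S)=\{v\}$.

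Record $S$, and form the new current basis by putting $v$ in position $j$. This basis spans a facet of $P^+$. No recorded face contains it, since the older ones miss $v$.

### 3.3. FANS

A *fan at position $j<n$* is built as follows. Let $q$ and $p$ be the elements of $S$ in positions $j$ and $n$. Let $Z$ consist of the other $n-2$ elements, with barycenter $z$. Put

$$\varphi(t)=t(1-t),\qquad t_i=\frac i{M+1},\qquad \kappa_i=\frac1{1+\varphi(t_i)}\qquad(0\le i\le M+1),$$

and fix $t_*\in(t_M,1)$. For $\varepsilon>0$ and $0<\delta\le\frac12$, define

$$u(t,y)=(1-t)p+tq-z+\varepsilon yz,$$

$$p^i=z+\kappa_i\,u(t_i,\varphi(t_i)),\qquad c=z+\delta\,u(t_*,1).$$

Thus $p^0=p$ and $p^{M+1}=q$. We add $X=\{p^1,\dots,p^M,c\}$ and call $c$ the *tip*.

Let $\lambda_p,\lambda_q$ be the coordinates on $p,q$ in the basis $S$. For an affine function $l(t)=l_0+l_1t$, the form $h^l=h_S-\varepsilon\big(l_0(\lambda_p+\lambda_q)+l_1\lambda_q\big)$ equals 1 on $Z$ and satisfies

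$$h^l\big(z+\kappa\,u(t,y)\big)=1+\varepsilon\kappa\,\big(y-l(t)\big).\tag{3}$$

We only use the finitely many lines $l$ through two of the points $(t_i,\varphi(t_i))$ and $(t_*,1)$.

Fix $\varepsilon$ so small that these forms are less than 1 at all old vertices outside $S$, and that $p^1,\dots,p^M$ and $z+\frac12u(t_*,1)$ are interior to the tent. The second requirement can be met because these points have $h_S>1$ and tend to relative interior points of $\operatorname{conv}S$ as $\varepsilon\to0$. Then $c$ is interior to the tent for every $\delta\le\frac12$. Write

$$B_{ik}=Z\cup\{p^i,p^k\}\quad(i<k),\qquad S_i=Z\cup\{p^i,c\}.$$

PROPOSITION 1. *For small $\delta$, all points of $X$ are vertices of $P^+$, and $\operatorname{conv}S_0$ is a facet. Moreover:*

*(a) If $k\ge i+2$, then $W(B_{ik})\subseteq\{p^{i+1},\dots,p^{k-1}\}$, and these points are interior to the cone $B_{ik}$.*

*(b) If $0\le i<M$, then $D(B_{i,i+1})$ consists of one form $a_i$, whose face is the edge $[c,p^i]$. Also $W(B_{i,i+1})=\{c\}$, and $c$ has a positive coordinate on $p^{i+1}$.*

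*(c) If $1\le i<M$, then $W(S_i)\subseteq\{p^0,\dots,p^{i-1}\}$, and these points have a positive coordinate on $p^i$.*

*(d) Every basis $B$ in (a)–(c) has $r(B)>1$, and every $a\in D(B)$ equals 1 on $Z$.*

*Proof.* By (3), $h_{B_{ik}}$ exceeds 1 exactly at the points $p^g$ with $i<g<k$ and at $c$, where its value is $1+O(\delta)$. So for small $\delta$, each added $p^i$ is the unique maximizer of $h_{B_{i-1,i+1}}$, and $c$ is that of $h_{B_{01}}$. These points are therefore vertices.

(a) Write $t_g=\sigma t_i+(1-\sigma)t_k$ with $0<\sigma<1$. The coordinates of $p^g$ on $p^i$ and $p^k$ are $\sigma\kappa_g/\kappa_i$ and $(1-\sigma)\kappa_g/\kappa_k$. Their sum is less than 1, since $1+\varphi$ is strictly concave. The coordinates on $Z$ are equal to each other, and all the coordinates add up to $h_{B_{ik}}(p^g)>1$. Hence $p^g$ is interior to the cone. For small $\delta$, every vertex maximizing $h_{B_{ik}}$ is one of these $p^g$. By (F1), $D(B_{ik})=\{h_{B_{ik}}\}$, and (a) follows.

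(b) Put $B=B_{i,i+1}$. Then $1<r(B)\le h_B(c)=1+O(\delta)$, so every $a\in D(B)$ equals $h_B+O(\delta)$. The vertices outside $B\cup\{c\}$ do not depend on $\delta$ and have $h_B<1$. For small $\delta$, all vertices of $F_a$ thus lie in $B\cup\{c\}$.

Since $t_*>t_{i+1}$, the coordinate of $c$ on $p^i$ is negative and its coordinate on $p^{i+1}$ is positive. Its coordinates on $Z$ are positive because $c$ is close to $z$.

Express an optimal $\omega$ as a convex combination of vertices of $F_a$. The weight of $c$ is positive, since $h_B(\omega)>1$. The weight of $p^i$ is then positive, since $\omega$ lies in the cone. Also $\omega$ has positive coordinates on $Z\cup\{p^{i+1}\}$. By (F1), $a=1$ on $Z\cup\{p^{i+1}\}$, while $a(p^i)=a(c)=r(B)$. This determines $a$ and its face.

(c) For $0\le i<M$, the line $l$ through $(t_i,\varphi(t_i))$ and $(t_*,1)$ has slope greater than 1, whereas $\varphi'\le1$ on $[0,1]$. By (3), $h_{S_i}$ exceeds 1 at $p^0,\dots,p^{i-1}$ and is less than 1 at all other vertices outside $S_i$. For $g<i$, the coordinate of $p^g$ on $p^i$ is positive because $t_g<t_i<t_*$. This proves (c). The case $i=0$ shows that $\operatorname{conv}S_0$ is a facet.

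(d) The inequalities $r(B)>1$ follow from (F2). It remains to treat the dual forms of $S_i$. By (2), the linear maps that permute $Z$ and fix $p,q$ preserve both $P^+\cap\operatorname{cone}S_i$ and $h_{S_i}$. Averaging gives an optimal $\omega$ whose coordinates on $Z$ are equal. If they were zero, we would have $a_i(\omega)=r(B_{i,i+1})\,h_{S_i}(\omega)>r(B_{i,i+1})$, which is impossible. They are therefore positive, and (F1) applies. ∎

We record the bases in (a)–(c). The new current basis is $S_0$, with $c$ in position $j$ and $p$ still in position $n$. No recorded face contains it: the older faces miss $c$, and the new ones miss $Z$. By Section 3.1, assertions (a)–(d) survive all later additions.

### 3.4. PERTURBATION

Once all points have been added, fix $\theta$ with $1<\theta<r(B)$ for every recorded $B$. Consider standard polytopes $P_\eta$ whose vertex sets converge to that of $P$, in the Hausdorff sense, as $\eta\downarrow0$. A vertex of $P_\eta$ is a *copy* of the nearest vertex of $P$. A copy of a basis consists of one copy of each of its elements. The algorithm is run on $P_\eta$, with the fixed factor $\theta$.

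PROPOSITION 2. *Let $B$ be recorded. For small $\eta$, every copy $B'$ of $B$ has $r(B')>\theta$, and every form in $D(B')$ is within $o(1)$ of $D(B)$. Every admissible subdivision point of $B'$ is a copy of some $w\in W(B)$, and has positive coordinates wherever $w$ does.*

*Proof.* For $a\in D(B)$, a multiple $(1+o(1))a$ is at least 1 on $B'$. Hence $r(B')\le r(B)+o(1)$, and the forms in $D(B')$ are bounded.

Take any sequence $\eta\to0$, with copies $B'$ and forms $a'\in D(B')$ converging to some $a$. Then $a\ge1$ on $B$ and $\max_Pa=\lim r(B')\le r(B)$. By (1), $a\in D(B)$ and $r(B')\to r(B)$. A limit $w$ of corresponding subdivision points is a vertex with $a(w)=r(B)$ and $h_B(w)\ge\theta>1$. So $w\in W(B)$. The assertions follow by compactness and by continuity of coordinates. ∎

Call a fan *marked* in $P_\eta$ if its point $p$ has only one copy and there is a fixed finite set $\Delta$ of vectors such that:

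- $P_\eta$ contains points $c(d)=c+\eta d+o(\eta)$, $d\in\Delta$, which include all the copies of the tip;
- each $a_i$ has a unique maximizer $d^i$ on $\Delta$, and $d^0,\dots,d^{M-1}$ are distinct.

PROPOSITION 3. *Consider a marked fan at position $j$, built on the basis $S$. For small $\eta$, a run that generates a copy $S'$ of $S$ also generates the $M$ bases obtained from $S'$ by putting $c(d^i)$, $0\le i<M$, in position $j$.*

*Proof.* We follow only sons that retain the copies of $Z$ in $S'$, and apply Proposition 2 at each step.

We have $S=B_{0,M+1}$. By Proposition 1(a), a copy of $B_{ik}$ with $k\ge i+2$ has among its sons copies of $B_{ig}$ and $B_{gk}$, for some $i<g<k$. Hence a copy of every $B_{i,i+1}$ is generated.

Let $i<M$. By (b), the subdivision point of this copy is a copy of $c$ that maximizes a form $a_i+o(1)$ on $P_\eta$. It must be $c(d^i)$. One son is then a copy of $S_i$ containing $c(d^i)$.

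By (c), a copy of $S_g$ with $g\ge1$ has a son that is a copy of some $S_{g'}$ with $g'<g$ and retains the same copy of $c$. After at most $i$ such steps we reach the required copy of $S_0$. ∎

## 4. Lower bounds

### 4.1. NUMBER OF CONES

THEOREM 1. *Let $n\ge3$ and $M\ge2$. There is a standard instance with at most $3nM$ vertices on which every run subdivides $M^n$ cones containing a common nonempty open subset of the polytope. At least $M^{n-1}$ of these cones have the same value.*

*Proof.* Build fans at positions $1,\dots,n-1$, in this order. Call the resulting polytope $P^*$ and its current basis $T_0=(c^1,\dots,c^{n-1},e^n)$, and put $h=h_{T_0}$. Then stack $M$ times at position $n$. This gives vertices $v^1,\dots,v^M$ and nested cones $T_k=(c^1,\dots,c^{n-1},v^k)$.

Fix a fan, with tip $c$. We claim that the restrictions of its forms $a_0,\dots,a_{M-1}$ to $\ker h$ are nonzero, and that no two are positive multiples of each other.

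All these forms, and $h$, attain their positive maxima over $P^*$ at $c$. No $a_i$ is a multiple of $h$, since its face is an edge and that of $h$ is a facet. Suppose that $a_i=\sigma a_k+\tau h$ with $i\ne k$ and $\sigma>0$. Exchanging $i$ and $k$ if necessary, we may assume $\tau\ge0$. Every maximizer of $a_i$ then maximizes $a_k$, so $p^i\in[c,p^k]$. This is false, and the claim follows.

Let $d^i$ be the unit vector of $\ker h$ that maximizes $a_i$. By the claim and the Cauchy–Schwarz inequality,

$$a_i(d^i)>a_i(d^k)\qquad(k\ne i).\tag{4}$$

Replace each tip $c$ by its $M$ points $c+\eta d^i$, and let $P_\eta$ be the resulting convex hull. For small $\eta$ it is standard, all fans are marked, and the number of vertices is at most

$$1+n+2(n-1)M+M\le3nM.$$

Applying Proposition 3 to the successive fans, we see that every run generates $M^{n-1}$ copies of $T_0$. By Proposition 2, each of them leads to copies of $T_1,\dots,T_{M-1}$ with the same first $n-1$ elements. These $M^n$ cones are distinct and are all subdivided. A closed ball in the interior of $P\cap\operatorname{cone}T_{M-1}$ lies in $P_\eta$ and in all of them when $\eta$ is small.

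Finally, every copy of $T_0$ lies in the hyperplane $h=1$, and its cone contains the maximizer $v^1$ of $h$. All these copies have value $h(v^1)/\theta$. ∎

Consequently, for $n\ge3$ and $N\ge6n$, the worst-case number of subdivisions on polytopes with at most $N$ vertices lies between

$$\Big\lfloor\frac N{3n}\Big\rfloor^n\qquad\text{and}\qquad\binom Nn\le\Big(\frac{eN}n\Big)^n,$$

for every implementation of the algorithm.

### 4.2. SIZE OF THE ANTI-CYCLING LIST

THEOREM 2. *Let $n\ge4$ and $M\ge2$. There is a standard instance with at most $3nM$ vertices on which every run that solves $LP2$ to optimality has at least $M^n$ cones in $\mathcal Done$ at the same time.*

*Proof.* Start with $P^*$, $T_0$ and $h$ from the preceding proof. Put $Z^*=\{c^1,\dots,c^{n-2}\}$, and let $y$ be its barycenter. The recorded faces of the first fan miss $c^2$. Those of the other fans miss $c^1$, by Proposition 1(d). Hence $y$ is safe. It is also interior to $\mathbb R^n_+$, and it is not a vertex.

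Let $\zeta,\xi$ be the coordinates on $c^{n-1},e^n$ in the basis $T_0$. Define

$$a=h+\varepsilon(\zeta+\xi),\qquad R=1+2\varepsilon,$$

$$v(s,t)=Ry+s\big(c^{n-1}-(1+\varepsilon)y\big)+t\big(e^n-(1+\varepsilon)y\big).$$

At $v(s,t)$, the forms $a,\zeta,\xi$ take the values $R,s,t$. Fix $\varepsilon>0$ so small that:

- $a<R$ on $P^*$;
- points near $Ry$ are safe and lie in $\mathbb R^n_+$, and adding them destroys no vertex;
- (4) still holds after all the $d^i$ are projected orthogonally onto $\ker a$.

For small $\delta>0$, add the points

$$v^k=v\big(-(M+1-k)\delta,\ \delta^{2k}\big)\quad(1\le k\le M),\qquad v^{M+1}=v(\delta,-2\delta^{2M}).$$

Their convex hull is a polygon $G$, which is the face where $a$ attains its maximum $R$. The point $Ry$ is in the relative interior of $G$. Indeed, it is the mean of the affinely independent points $v^{M-1},v^M,v^{M+1}$ with weights proportional to $\delta^2$, $1-4\delta^2$, $1-2\delta^2$.

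Put $v^0=e^n$ and $T_k=(c^1,\dots,c^{n-1},v^k)$ for $0\le k<M$. Then

$$h_{T_k}=a-\varepsilon(\zeta+\beta_k\xi),\qquad \beta_0=1,\qquad \beta_k=\frac{2+(M+1-k)\delta}{\delta^{2k}}\quad(k\ge1).$$

At $v^g$, the form $\zeta+\beta_k\xi$ is

- at least $2-M\delta$ if $1\le g\le k$;
- equal to $-(M+1-g)\delta+O(\delta^2)$ if $k<g\le M$;
- equal to $\delta+O(\delta^2)$ if $g=M+1$.

For small $\delta$, the unique maximizer of $h_{T_k}$ on $G$ is therefore $v^{k+1}$. In particular, this point is a vertex. Its coordinate on $v^k$ is $\xi(v^{k+1})/\xi(v^k)>0$.

Fix $\delta$, require also $\theta<R$, and replace the tips as in Theorem 1, using the projected directions. The fans are marked, so $M^{n-1}$ copies of $T_0$ are generated. The face where $a=R$ is still $G$.

Let $T'$ be a copy of $T_k$, and let $Z'$ be its copy of $Z^*$. We have $a\ge1$ on $T'$ and $a=1$ on $Z'$. The span of $Z^*$ meets the plane of $G$ transversally at $Ry$. Hence the span of $Z'$ meets that plane at a point $\omega'=Ry+O(\eta)$. For small $\eta$, this point is a positive combination of $Z'$ and lies in the relative interior of $G$. Since $h_{T'}(\omega')=a(\omega')=R$, formula (1) gives $r(T')=R$ exactly.

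By (F1), any $a'\in D(T')$ equals 1 on $Z'$ and attains its maximum $R$ at $\omega'$, hence on all of $G$. Since $Z'\cup G$ spans $\mathbb R^n$, we get $a'=a$. So $LP2$ is solved over $G$, and by continuity its solution is $v^{k+1}$. For $k+1<M$, the corresponding copy of $T_{k+1}$ is a son of $T'$.

The run thus generates $M^n$ cones of the same value $R/\theta>1$, and these are in $\mathcal Done$ together. The number of vertices is at most $n+2+(2n-1)M\le3nM$. ∎

### 4.3. POLYTOPES WITH FEW FACETS

To control the number of facets, we now perturb by adding inequalities. We also let a single generator record the paths taken through many fans.

THEOREM 3. *Let $n\ge3$ and $M\ge3$. There is a standard instance with at most $n^3M$ facets on which every run generates at least $M^{\lfloor(n-1)^2/4\rfloor}$ distinct cones.*

*Proof.* Put $\nu=\lfloor(n-1)/2\rfloor$. Build $P$ in rounds numbered $k=\nu+2,\dots,n$. Round $k$ consists of fans at positions $1,\dots,\nu+1$, followed by a stacking at position $k$. For a given round, let $v$ be the stacked vertex, $S$ the basis on which it is stacked, $h=h_S$, and $\lambda_1,\dots,\lambda_n$ the coordinates in $S$. We obtain $P_\eta$ from the final polytope $P$ by cutting near every tip and every stacked vertex.

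*Cuts at the tips.* For a tip $c$ of the round, choose a linear form $\ell$ maximized on $P$ only at $c$, and add the inequality $\ell(x)\le\ell(c)-\eta$. The copies of $c$ are the points $c+\eta d$, where $d$ ranges over the edge directions at $c$, normalized by $\ell(d)=-1$. By Proposition 1(b), the fan is marked, with

$$d^i=\frac{p^i-c}{\ell(c-p^i)}.$$

Put $s_i=-h(d^i)=h(c-p^i)/\ell(c-p^i)$. Then $s_0=0$, since $c,p^0\in S$. For $1\le i<M$ we have $s_i>0$, since $p^i$ was a vertex outside the facet $\operatorname{conv}S$ when $v$ was stacked. Equality of two of these positive numbers is a nontrivial linear condition on $\ell$, because the edges are distinct. As $\ell$ ranges over an open set, we may choose it so that all the $s_i$ are distinct. Write $s^j_i$ for the numbers belonging to position $j$, and put $s=s^{\nu+1}_1>0$.

*Cuts at the stacked vertex.* The forms $h,\lambda_1,\dots,\lambda_{\nu+1}$ are independent, and $2\nu+1\le n$. We can therefore choose forms $\psi_1,\dots,\psi_\nu$, with sum $\lambda_{\nu+1}$, such that $h,\lambda_1,\psi_1,\dots,\lambda_\nu,\psi_\nu$ are independent. Use the pairs $(\lambda_j,\psi_j)$, and one more form if $n$ is even, as coordinates on the hyperplane $h=-1$.

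Let $Q_j$ be the polygon whose vertices are the $M$ unit vectors in the directions $(s^j_i,s)$. Its $i$-th vertex is the unique maximizer of $s^j_i\lambda_j+s\psi_j$. Let $Q$ be the product of the $Q_j$, multiplied by an interval if $n$ is even. It has at most $\nu M+2$ facets.

Let $C$ be the cone of feasible directions of $P$ at $v$. The form $h$ is negative on $C\setminus\{0\}$, because its recorded face is $\{v\}$. Shrink and translate $Q$ within the hyperplane $h=-1$ so that it lies in the interior of $C$. Describe it there by facet inequalities $L\le0$, with $L$ linear. Fix $\kappa>0$ so small that every $h+\kappa L$ is negative on $C\setminus\{0\}$, and set

$$C'=\{x\in C: h(x)\le-1,\ \ (h+\kappa L)(x)\le-1\text{ for all }L\}.$$

Then $C\setminus C'$ is bounded, and $Q$ is the face of $C'$ that maximizes $h$. Impose these new inequalities on $(x-v)/\eta^2$. For small $\eta$, the cuts at different vertices do not interact, and the copies of $v$ are the points of $v+\eta^2\operatorname{vert}C'$.

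*Counting cones.* Suppose that a copy of the basis with which round $k$ begins is generated. Take any $(i_1,\dots,i_\nu)\in\{0,\dots,M-1\}^\nu$. By Proposition 3, the run generates the copy $S'$ of $S$ that has mark $i_j$ in position $j\le\nu$, mark 1 in position $\nu+1$, and the same elements as before in the other positions. Those other elements are within $O(\eta^2)$ of their originals. Evaluating on $S'$ therefore gives

$$h_{S'}=h+\eta\sum_{j=1}^\nu\big(s^j_{i_j}\lambda_j+s\psi_j\big)+O(\eta^2).$$

For small $\eta$, every vertex maximizing this form is a copy of $v$. More precisely, it comes from a vertex of $Q$ whose component in $Q_j$ has index $i_j$, for each $j$. It is interior to the cone $S'$, so $D(S')=\{h_{S'}\}$ by (F1). The subdivision point is thus such a vertex, and it determines $(i_1,\dots,i_\nu)$.

We obtain $M^\nu$ sons with distinct elements in position $k$ and unchanged elements in positions $\nu+2,\dots,k-1$. After the $n-\nu-1$ rounds, the number of distinct cones is at least

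$$M^{\nu(n-\nu-1)}=M^{\lfloor(n-1)^2/4\rfloor}.$$

*Counting facets.* The polytope attached by a fan in (2) is $\operatorname{conv}(Z\cup Y)$, where $Y=\operatorname{conv}\{z,c,p^0,\dots,p^{M+1}\}$. The polytope $Y$ has dimension 3 and at most $M+4$ vertices, hence at most $2M+4$ facets.

Write $Z=\{z^1,\dots,z^{n-2}\}$, and let $\alpha_g(x)$ be the coordinate of $x$ on $z^g$ in the basis $Z\cup\{p,q\}$. Let $\pi$ be the linear map that fixes $p,q$ and sends every $z^g$ to $z$. We claim that $\operatorname{conv}(Z\cup Y)$ is described by

$$\chi(\pi x)\ge\chi(z)\sum_i\big(\alpha_i(x)-\alpha_g(x)\big),$$

where $1\le g\le n-2$ and $\chi\ge0$ ranges over the affine facet inequalities of $Y$.

These inequalities hold on $Z\cup Y$. Conversely, suppose that they hold at $x$. Put $\sigma_i=\alpha_i(x)-\min_g\alpha_g(x)$ and $\sigma=\sum_i\sigma_i$. The inequalities say that $(\pi x-\sigma z,\,1-\sigma)$ lies in the cone over $Y\times\{1\}$. Hence $x=\sum_i\sigma_iz^i+(\pi x-\sigma z)$ lies in $\operatorname{conv}(Z\cup Y)$, as claimed.

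Since the facet $\operatorname{conv}S$ disappears, a fan together with its cut adds at most $(n-2)(2M+4)$ facets. A stacking together with its cuts adds at most $n+2+\nu M$. There are at most $n^2/4$ fans and $n/2$ stackings. The total is at most

$$n+1+\frac{n^2}4(n-2)(2M+4)+\frac n2\Big(n+2+\frac{nM}2\Big)\le n^3M.\qquad∎$$

For $m\ge n^4$, take $M=\lfloor m/n^3\rfloor\ge m^{1/8}$. Theorem 3 gives $m^{\Omega(n^2)}$ cones, while $N\le m^n$ gives the upper bound $m^{n^2}$. The worst case is therefore $m^{\Theta(n^2)}$, with absolute constants in the exponent.

### 4.4. QUADRATIC OBJECTIVES

THEOREM 4. *Let $n\ge4$ and $M\ge2$. There are a standard polytope in $\mathbb R^n$ with at most $3nM$ vertices and a strictly concave quadratic $f$ such that every run with $\gamma=\min_Pf$ subdivides at least $M^{n-1}$ cones.*

*Proof.* Work first in $\mathbb R^{n-1}$. Stack the point $(2,\dots,2)$ at position 1. This is allowed because the first tent may be arbitrarily high. Then stack points close to it at positions $2,\dots,n-1$, so that the current basis lies in the region where all coordinates exceed 1. All later tents lie in this region. From this basis, carry out the construction of Theorem 1, obtaining $P$, $\theta$ and the directions $d^i$.

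Let $\hat P=\operatorname{conv}(P\cup\{e^n\})\subset\mathbb R^n$, and put $\hat B=B\cup\{e^n\}$ for each recorded $B$. Then $r(\hat B)=r(B)$, and every form in $D(\hat B)$ restricts to a form in $D(B)$. Since $h_{\hat B}(e^n)=1$, it follows that $W(\hat B)\subseteq W(B)$. Proposition 2 applies to these bases. The proof of Proposition 3 also applies, with $e^n$ retained throughout: it uses only the sets $W$, the signs of coordinates, and the values of the dual forms on the directions $d^i$.

For $(x,t)\in\mathbb R^{n-1}\times\mathbb R$, define

$$\Phi(x,t)=t(1-t)-\eta^2\sum_{j=1}^{n-1}x_j(x_j-1).$$

Replace the tips by the points $c+\eta d^i$. Lift each of these points, and each other vertex, from $x$ to $(x,t)$, where $t$ is the smaller root of $\Phi(x,t)=0$. The points $O,e^1,\dots,e^{n-1}$ have $t=0$, and all the others have $0<t=O(\eta^2)$.

The convex hull $P_\eta$ of the lifted points and $e^n$ is a standard perturbation of $\hat P$ in which all fans are marked. It has at most $2n+(2n-3)M\le3nM$ vertices, all on the ellipsoid $\Phi=0$.

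Take $f(y)=\Phi(y/\theta)$. On the ray through a nonzero vertex $y$, this strictly concave function vanishes at $O$ and at $\theta y$. Thus $\min_{P_\eta}f=0$, and all the factors $\theta_j$ equal $\theta$. The runs are therefore those of the standard instance on $P_\eta$, and the count in Theorem 1 gives $M^{n-1}$ subdivided cones. ∎

## 5. Discussions

Theorem 1 shows that no rule for choosing the dual solution or the subdivision vertex improves the order of the bound $\binom Nn$. Theorem 2 shows that, when $LP2$ is solved to optimality, remembering only the cones of the current value saves no more than a constant factor in the worst case, for fixed $n\ge4$. Neither example relies on a cycle. The loss comes from distinct cones that almost coincide, which a test for equality does not detect.

The restriction $n\ge3$ is necessary. In the plane, a cone of value greater than 1 has its optimum in its interior. The face $F$ then consists of maximizers of the objective over $P$. It cannot meet either extreme ray, so it too lies in the interior. The subdivisions form a partition, and there are at most $N-3$ of them.

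Some gaps remain. For quadratic objectives, and for the size of $\mathcal Done$ under an arbitrary choice of subdivision points, our lower bounds have order $N^{n-1}$ while the upper bound has order $N^n$. The constant in the exponent of $m^{\Theta(n^2)}$ is not determined. The examples use widely different scales, and we make no claim about their encoding length or about the algorithm with a fixed positive tolerance.

Finally, the proofs use the fact that the elimination program is solved on the whole cone. They do not cover the variant suggested in [9], in which it is solved on a tighter cone. Our results show that a better worst case requires some such change to the algorithm itself.
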